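\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\def\I{{\mathbb I}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\title{Learning with many experts: unequal skills and the cost of sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse classifiers often have to be trained on labels given by experts who make mistakes. Izbicki and Stern fit such classifiers through a latent logistic model in which each expert has a skill and the features determine how hard a unit is to label. With true labels, about $s\log k$ sample units suffice when $s$ out of $k$ features matter. Can a fast algorithm do as well with the experts' labels? We show that the answer depends on how much the experts differ. If $\Delta$ is the largest difference between two skills, a polynomial time estimator attains the rate available with true labels once the sample size is of order $\min\{s/\Delta^2,s^2\}\log k$. Exhaustive search needs only order $s\log k$ units, whatever $\Delta$ is. Under a bipartite planted clique conjecture, our sample size is optimal for polynomial time up to logarithmic factors. Below it, no fast algorithm is guaranteed to predict much better than a coin, even if all experts are right on $99\%$ of the units. As a consequence, replacing an expert by a worse one can reduce the required sample size from about $s^2$ to about $s$.
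\end{abstract}

\section{Introduction}

In many classification problems the true labels are never seen, and each sample unit is instead labeled by several experts. A common approach is to treat the true label as a latent variable and to estimate the classifier together with the reliability of the experts \cite{Raykar,Yan}. Izbicki and Stern \cite{IS} introduced sparsity in a model of this kind. In their model, the log-odds that an expert is right is the sum of that expert's skill and a linear function of the features which is shared by all experts. They fit it by an $L_1$-penalized EM algorithm, restarted many times because the likelihood is not concave.

The appeal of sparsity is that, when only $s$ of the $k$ features matter, about $s\log k$ units should be enough. With true labels, a convex program delivers this. We ask whether any polynomial time algorithm delivers it in the model of \cite{IS}.

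The available guarantees do not answer this question. The provably efficient method of \cite{Zhang} concerns a model without features, and the analysis of multiple labels in \cite{Cheng} is asymptotic in a fixed dimension. The general theory of sparse EM \cite{Wang} requires a good starting point. Song et al.\ \cite{Song} obtain the optimal sparse rate for logistic regression with noisy labels, but their error probabilities depend only on the class. In \cite{IS} these probabilities depend on an unknown sparse direction, and they exceed $1/2$ on a half-space.

Gaps between $s$ and $s^2$ are known for sparse mixtures, phase retrieval and robust estimation \cite{Fan,BB}, and asymmetry can remove them in mixed regression with Gaussian features \cite{AV}. The closest result we know is that of Yi et al.\ \cite{Yi}. They test whether two Gaussian classes differ, using labels that are right with constant probability $(1+a)/2$. For statistical query algorithms and a constant separation, they find a threshold of about $\min\{s/a^2,s^2\}$. Their gap is thus caused by labels that are almost random, and it disappears when the labels are good.

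We find a threshold of the same shape with a different cause. Once errors depend on the features, the gap persists for arbitrarily accurate experts, and for any fixed number of them. What removes it is a \emph{difference} between two experts. Our upper bound concerns estimation with an unknown feature distribution. Our lower bound concerns prediction, and it applies to all polynomial time algorithms under a conjecture from \cite{BB}. To our knowledge, neither bound was known for this model.

Section \ref{size} states the results. Section \ref{fit} describes the estimator. Section \ref{examples} constructs the hard distributions and gives two consequences. Proofs are in the Appendix.

\section{Sample Size}
\label{size}

There are $d\ge2$ experts, $n$ sample units and $k\ge 2$ features. A unit has features $X\in\mathbb R^k$, an unobserved label $Z\in\{-1,1\}$ and observed labels $Y=(Y_1,\dots,Y_d)\in\{-1,1\}^d$. Let $\xi_j=ZY_j$, so that $\xi_j=1$ when expert $j$ is right, and let
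\[ v_0(x)=\beta_0+\beta\cdot x,\qquad v_j(x)=\alpha_j+\gamma\cdot x\quad(1\le j\le d). \]
The model says that $Z,\xi_1,\dots,\xi_d$ are independent given $X$, with
\begin{equation}\label{model}
E[Z|X]=\tanh v_0(X),\qquad E[\xi_j|X]=\tanh v_j(X).
\end{equation}
This is the model of \cite[Section 3]{IS}, with the labels recoded and all coefficients divided by two.

We identify an affine function with its $k+1$ coefficients, write $\|\cdot\|$ for the Euclidean norm, and set $\theta^*=(v_0,\dots,v_d)$. The risk of a classifier $z$ is $R(z)=P(z(X)\ne Z)$, and $R^*$ is the Bayes risk. The two quantities that govern our results are
\[ \Delta=\max_{i,j}|\alpha_i-\alpha_j|,\qquad N=\min\left\{\frac{s}{\Delta^2},\,s^2\right\}, \]
where $1\le s\le k$ is the sparsity and $N=s^2$ if $\Delta=0$. Fix a constant $K>2$.

\begin{Assumption}\label{aSparse}
The units are i.i.d.\ and follow \eqref{model}. Each $v_j$ depends on at most $s$ features, and $1/K\le\|v_j\|\le K$ for $0\le j\le d$.
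\end{Assumption}

The lower bound on $\|v_j\|$ rules out a true label or an expert that behaves as a fair coin at every $x$.

\begin{Assumption}\label{aFeatures}
$E\exp\{(b\cdot X)^2/K^2\}\le2$ for every unit vector $b$. For every number $a$, vector $b$ and symmetric matrix $A$,
\[ P\left(|a+b\cdot X+X^TAX|<K^{-1}\sqrt{\|b\|^2+\|A\|_F^2}\right)\le\frac1{10}. \]
\end{Assumption}

That is, the features have light tails and do not concentrate near a quadric. Assumption \ref{aFeatures} holds for any mixture of Gaussians with bounded means and with covariance eigenvalues bounded away from $0$ and $\infty$.

\begin{Assumption}\label{aError}
$\bar\epsilon\equiv\frac1d\sum_{j=1}^dP(Y_j\ne Z)\le\frac12-\frac1K$.
\end{Assumption}

This is a quantitative form of Assumption 2 of \cite{IS}. We use it only to choose between $\theta^*$ and $-\theta^*$, which give the same observable distribution.

\begin{thm}\label{upper}
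For every $\zeta\in(0,1)$ there is $C=C(d,K,\zeta)$ such that the following holds under Assumptions \ref{aSparse}--\ref{aError}. If $n\ge CN\log k$, the polynomial time estimator of Section \ref{fit} satisfies, with probability at least $1-\zeta$,
\[ \|\hat\theta-\theta^*\|\le C\sqrt{\frac{s\log k}{n}}\qquad\mbox{and}\qquad R(\sgn\hat v_0)-R^*\le C\sqrt{\frac{s\log k}{n}}. \]
If its first step is replaced by exhaustive search, the same holds for $n\ge Cs\log k$, whatever the value of $\Delta$.
\end{thm}

The estimator uses $s$, $K$ and $\zeta$. It uses neither $\Delta$ nor the distribution of $X$. The rate for $\hat\theta$ is the usual one for sparse logistic regression with true labels, and it does not involve $\Delta$. The skills only determine the sample size from which we can reach this rate quickly.

In order to show that this dependence is necessary, we use a testing problem. Take a $\kappa M\times s^3$ matrix of independent fair bits, with its rows split into $\kappa$ blocks of size $M$. Under the null hypothesis, this matrix is observed. Under the alternative, a set $S$ of $s$ columns and one row of each block are chosen uniformly, and the $s\kappa$ entries where they meet are set to $1$.

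\begin{Assumption}\label{aClique}
Let $s\to\infty$, let $\kappa$ and $M$ lie between two fixed positive powers of $s$, and let $\kappa=o(M)$. Then no randomized polynomial time test has both error probabilities tending to $0$.
\end{Assumption}

Assumption \ref{aClique} is unproved. It is a special case of the $k$-part bipartite planted clique conjecture of Brennan and Bresler \cite[Conjecture 2.3]{BB}: on each side, the planted set is of smaller order than the square root of the size of that side. As is customary in such reductions, algorithms may compute with real numbers and draw uniform and Gaussian variables.

\begin{thm}\label{lower}
Fix $d\ge2$ and $\epsilon\in(0,1/4)$, and let $k=2s^3$. There are $K=K(d,\epsilon)$ and distributions $P_{S,\Delta}$, indexed by $\Delta\in[0,1]$ and the $s$-subsets $S$ of $\{1,\dots,s^3\}$, with the following properties.
\begin{enumerate}
\item[(a)] $P_{S,\Delta}$ satisfies Assumptions \ref{aSparse}--\ref{aError} and has skill difference $\Delta$. Moreover, $R^*\le\epsilon$ and $P(Y_1=\dots=Y_d=Z)\ge1-\epsilon$.
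\item[(b)] Let $\Delta=\Delta(s)$ and $n=o(N/\log^2k)$. Under Assumption \ref{aClique}, there is no polynomial time algorithm which, for all large $s$ and every $S$, takes $n$ units from $P_{S,\Delta}$ and returns with probability at least $2/3$ a classifier of risk at most $1/2-2\epsilon$.
\end{enumerate}
\end{thm}

The classifier in (b) may be any rule that can be evaluated in polynomial time. It need not be linear or sparse.

The next result requires no conjecture. Let $\mathbb P$ be the law of $n$ observed units from $P_{S,\Delta}$, with $S$ drawn once and uniformly. Let $\mathbb Q$ be the law of $n$ units with the same distribution of $Y$ and with $X$ standard Gaussian, independent of $Y$. A statistic has \emph{degree} at most $D$ if it is a sum of terms in $L^2(\mathbb Q)$, each depending on at most $D$ units. This includes all polynomials of degree $D$.

\begin{thm}\label{lowdegree}
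There is $c=c(d,\epsilon)>0$ such that, if $s\ge2$ and $nD\le cN\log^2k$, every statistic $f$ of degree at most $D$ satisfies
\[ (E_{\mathbb P}f-E_{\mathbb Q}f)^2\le\frac{\mathrm{Var}_{\mathbb Q}f}{\sqrt s-1}. \]
\end{thm}

Thus, Theorems \ref{upper} and \ref{lower} identify $N$ as the sample size needed in polynomial time, up to logarithmic factors. Theorem \ref{lowdegree} is evidence that the logarithm in Theorem \ref{upper} is also right. For $D$ of order $\log k$, a common proxy for polynomial time, it says that these statistics cannot detect any relation between labels and features until $n$ is of order $N\log k$.

\section{Sparse Fitting}
\label{fit}

The estimator rests on three identities. Write $m_j=\tanh v_j(X)$ and $Y_0\equiv1$. First, \eqref{model} gives
\begin{equation}\label{pairs}
E[Y_iY_j|X]=m_im_j,\qquad 0\le i<j\le d.
\end{equation}
Hence, once one of the $v_i$ is roughly known, each of the others solves a weighted logistic regression.

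Second, for $j\ge2$ we have $P(Y_1\ne Y_j|X)=(1-m_1m_j)/2$ and $E[Y_1\I(Y_1\ne Y_j)|X]=m_0(m_1-m_j)/2$. By the subtraction formula for $\tanh$,
\begin{equation}\label{ties}
E[Y_1|X,\,Y_1\ne Y_j]=\tanh(\alpha_1-\alpha_j)\tanh v_0(X).
\end{equation}
On the units where two experts disagree, $\gamma$ cancels and the label noise is constant. This is Rasch's conditioning argument \cite{Rasch}, applied with an unknown true label. Constant noise can then be corrected in the loss without losing convexity, as in \cite{Natarajan}.

Identity \eqref{ties} is useless when the skills are equal. For that case, let $\bar v=(v_1+v_2)/2$, $t=\tanh\bar v(X)$ and $h=\tanh((\alpha_1-\alpha_2)/2)$. The third identity is $m_1m_2=(t^2-h^2)/(1-t^2h^2)$, which gives
\begin{equation}\label{square}
\left|E[Y_1Y_2|X]-\tanh^2\bar v(X)\right|=\frac{h^2(1-t^4)}{1-t^2h^2}\le2h^2\le\Delta^2/2.
\end{equation}
So agreement is nearly a monotone function of $\bar v(X)^2$, which is linear in the products of features. This is the lifting used in sparse phase retrieval \cite{LV}.

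For a weight $W$ and a response $T$, both functions of $(X,Y)$, we call \emph{regression of degree $p$} the problem
\begin{equation}\label{program}
\hat f=\arg\min_{f\in\mathcal F_p}\hat E\left[W\Psi_p(f(X))-Tf(X)\right],\qquad\Psi_p(t)=\int_0^t\psi_p,
\end{equation}
where $\hat E$ is the sample mean and
\begin{align*}
\psi_1(t)&=\tanh t,&\mathcal F_1&=\{f\mbox{ affine}:\|f\|\le K,\ \|f\|_1\le K\sqrt{s+1}\},\\
\psi_2(t)&=\sgn(t)\tanh^2\sqrt{|t|},&\mathcal F_2&=\{(1,x)^TQ(1,x):Q=Q^T,\ \textstyle\sum_{a,b}|Q_{ab}|\le K^2(s+1)\}.
\end{align*}
Both $\psi_p$ are bounded by $1$ and have a continuous positive derivative. Hence \eqref{program} is convex, and we solve it to accuracy $1/n$ in polynomial time. For a list $\theta=(w_0,\dots,w_d)$ of affine functions, we also use the score
\[ \hat F(\theta)=\sum_{0\le i<j\le d}\hat E\left[(Y_iY_j-\tanh w_i(X)\tanh w_j(X))^2\right]. \]

Split the sample into five equal parts, one for each step below. Since this only affects constants, $n$ denotes the size of a part here and in the proof of Theorem \ref{upper}.

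\begin{enumerate}
\item \textbf{(Seeding step)} A \emph{seed for $v_i$} is a guess of $v_i$ up to sign.
\begin{enumerate}
\item For each $j\ge2$ and $\tau\in\{1/n,2/n,\dots,1\}$, run the regression of degree 1 with $W=\I(Y_1\ne Y_j)$ and $T=WY_1/\tau$. Each solution is a seed for $v_0$.
\item Run the regression of degree 2 with $W=1$ and $T=Y_1Y_2$. Let $x^T\hat Ax$ be the second degree part of the solution, and find $\hat\gamma$ minimizing $\|\hat\gamma\hat\gamma^T-\hat A\|_F$ by an eigendecomposition. The functions $a+\hat\gamma\cdot x$, for $a\in n^{-1}\mathbb Z\cap[-K,K]$, are seeds for $v_1$.
\end{enumerate}
Discard the seeds of norm larger than $2K$.
\item \textbf{(Completion step)} For each seed $w_i$ for $v_i$ and each $j\ne i$, let $w_j$ solve the regression of degree 1 with $W=\tanh^2w_i(X)$ and $T=Y_iY_j\tanh w_i(X)$. This gives one candidate $(w_0,\dots,w_d)$ for each seed.
\item \textbf{(Selection step)} Keep the candidate with the smallest $\hat F$.
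\item \textbf{(Refinement step)} Starting from it, take thresholded gradient steps on $\hat F$, as detailed in Appendix \ref{appRefine}. Call the result $\hat\theta=(\hat v_0,\dots,\hat v_d)$.
\item \textbf{(Sign step)} If $\sum_{j\ge1}\hat E[\tanh\hat v_j(X)]<0$, replace $\hat\theta$ by $-\hat\theta$.
\end{enumerate}

There are $O(n)$ seeds, so the whole procedure runs in time polynomial in $n$ and $k$.

\section{Examples}
\label{examples}

We give three examples. The first is the family in Theorem \ref{lower}. The other two show which differences between experts are helpful.

\subsection{Accurate Experts of Similar Skill}
\label{hard}

We want \eqref{model} to hold exactly while $E[X|Y]$ is of order $\Delta$. To this end, we mix a large population on which the experts are nearly always right with a small one on which they are nearly always wrong. The small population lies far from the decision boundary, so that the two contributions to the mean cancel.

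For later use, fix constants $a_1,\dots,a_d\ge1$. In Theorems \ref{lower} and \ref{lowdegree} they all equal $1$. Let $t(\xi)=\sum_ja_j\xi_j$ and $\mathcal T=\{|t(\xi)|:\xi\in\{-1,1\}^d\}$, and let $H$ be a large constant. The functions $h\mapsto\cosh(ht)$, $t\in\mathcal T$, are linearly independent on $[H+1,H+2]$. We can therefore pick $|\mathcal T|$ points $h_l$ in this interval for which the matrix $(\cosh(h_lt))_{l,t}$ is invertible. Define numbers $p_l$ by the linear system
\begin{equation}\label{weights}
H\sum_lp_l\cosh(h_lt)=\sum_l\left\{h_l\cosh(h_lt)+\rho^2t\sinh(h_lt)\right\},\qquad t\in\mathcal T.
\end{equation}
At $\rho=0$ the solution is $p_l=h_l/H$. Hence we can fix a small $\rho>0$ for which $1<p_l<1+3/H$ for all $l$. Set $g_{l,1}=0$, and let $g_{l,-1}>0$ solve $g\tanh g=2H/(p_l-1)$. Then
\begin{equation}\label{balance}
(p_l+\sigma)(H+g_{l,\sigma}\tanh g_{l,\sigma})=(p_l+1)H,\qquad\sigma=\pm1.
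\end{equation}

Let $e_1=(1_S,0)/\sqrt s$ and $e_2=(0,1_S)/\sqrt s$ in $\mathbb R^{2s^3}$. A unit from $P_{S,\Delta}$ is generated as follows.
\begin{enumerate}
\item[(i)] Draw $l$, $\sigma\in\{-1,1\}$ and $\xi\in\{-1,1\}^d$ with joint probability proportional to
\[ (p_l+\sigma)\exp\{\sigma h_lt(\xi)+\rho^2t(\xi)^2/2-\Delta\xi_1\}. \]
\item[(ii)] Given these, draw $\omega\in\{-1,1\}$ with probability proportional to $\exp\{\omega g_{l,\sigma}\}$. Draw an independent fair sign $Z$ and set $Y=Z\xi$.
\item[(iii)] Set $X=B_1e_1+B_2e_2+G$, where $G$ is an independent standard Gaussian vector and
\[ B=(B_1,B_2)=\left(\frac{Z(H+\omega g_{l,\sigma})}{\sqrt H},\ \frac{\sigma h_l+\rho^2t(\xi)-H}{\rho}\right). \]
\end{enumerate}
The small population is $\sigma=-1$. Note that $B$ is bounded and that the law of $(B,Y)$ depends on neither $s$ nor $S$.

\subsection{A Worse Expert}

Take $P_{S,0}$ with $\epsilon=0.01$. By Theorem \ref{lower}, under Assumption \ref{aClique} a fast algorithm needs nearly $s^2$ units to reach risk $0.48$. Now keep the law of $(X,Z)$ and lower $\alpha_1$ by one. The first expert becomes less accurate at every $x$. Its error probability grows by a factor of at most $e^2$, so Assumptions \ref{aSparse}--\ref{aError} still hold, with a larger $K$. Since now $\Delta=1$, Theorem \ref{upper} gives risk $0.02$ in polynomial time from $O(s\log k)$ units.

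\subsection{Expert-Specific Slopes}

The model of \cite{IS} differs from that of Yan et al.\ \cite{Yan} in that $\gamma$ is shared. This restriction is essential for the benefit of unequal skills. If we take $\Delta=0$ and $a_j=j$ in Section \ref{hard}, then $v_j=jv_1$. The experts differ in both intercept and slope, and skill acts multiplicatively, as in \cite{Whitehill}. Our proofs allow any fixed $a_j\ge1$, so Theorems \ref{lower}(b) and \ref{lowdegree} hold for this family with $N=s^2$.

\section{Conclusions and Future Work}

In the model of \cite{IS}, about $s\log k$ units contain enough information to fit a sparse classifier. How many are needed to fit it quickly is decided, in the worst case, by the difference between the skills of the experts. The useful units are those on which two unequal experts disagree. This suggests recording who gave each label, since vote counts lose the information in \eqref{ties}.

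The results have limitations. Theorem \ref{lower}(b) is conditional, and it is a factor $\log^3k$ away from Theorem \ref{upper}. Its features are finite Gaussian mixtures, and we make no hardness claim for a single Gaussian. We treat $d$ and $K$ as constants and have not optimized the dependence on them. The estimator was designed for the proof, and we have not tested it on data. It would be useful to know whether the penalized EM of \cite{IS}, started from our selection step, has the same guarantee, and what the threshold is when $d$ grows with $s$.

\newpage
\appendix
\noindent{\huge\textbf{Appendix}}

\section{Refinement Step}
\label{appRefine}

This step is iterative hard thresholding \cite{JTK}, run on fresh batches of growing size. It uses constants $\lambda>0$, $q\in(0,1)$, $C_1\in\mathbb N$ and $C_2$, which depend only on $d,K,\zeta$ and are chosen in Lemma \ref{lRefine}.

Let $J$ be the largest integer such that $q^Jn\ge C_2s\log k$. Take disjoint batches of sizes $n_t=\lfloor(1-q)q^{J-t}n\rfloor$, for $1\le t\le J$. These sizes add up to at most $n$. Let $\hat F_t$ be the score computed on batch $t$. Let $s_0=(d+1)(s+1)$, and let $\Pi$ keep the $C_1s_0$ coordinates of largest absolute value and set any others to zero. Starting from the selected candidate $\theta_0$, compute
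\[ \theta_t=\Pi\left(\theta_{t-1}-\lambda\nabla\hat F_t(\theta_{t-1})\right) \]
and return $\theta_J$.

\section{Proofs}

The argument has two parts. First, we show that Steps 1--3 reach a fixed neighborhood of $\pm\theta^*$, in which Step 4 contracts. Next, we verify the properties of $P_{S,\Delta}$ and use them for both lower bounds.

\subsection{The Estimator}

In this part, $c$ and $C$ are positive constants that depend only on $d,K,\zeta$ and may change between occurrences.

\begin{Lemma}\label{lAffine}
For every affine $w$, $E[w(X)^4]\le C\|w\|^4$ and $P(|w(X)|<c\|w\|)\le1/10$.
\end{Lemma}
\begin{proof}
The first claim follows from the tail condition. For the second, let $w(x)=a+b\cdot x$ have norm one. By Markov's inequality, there is $c'>0$ such that $\|b\|\le c'$ implies $|a|\ge1/2$ and $P(|b\cdot X|>1/4)\le1/10$. If $\|b\|>c'$, apply Assumption \ref{aFeatures} with $A=0$.
\end{proof}

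By \eqref{pairs}, $E\hat F(\theta)$ differs by a constant from
\[ F(\theta)=\sum_{i<j}E\left[(\tanh w_i(X)\tanh w_j(X)-m_im_j)^2\right]. \]
The next lemma shows that $F$ determines $\theta^*$ up to sign. It adapts the familiar recovery of three numbers from their pairwise products, used for crowds in \cite{BC}.

\begin{Lemma}\label{lIdent}
Let $\delta(\theta)=\min\{\|\theta-\theta^*\|,\|\theta+\theta^*\|\}$. If $\|w_j\|\le2K$ for all $j$, then $c\,\delta(\theta)^2\le F(\theta)\le C\delta(\theta)^2$.
\end{Lemma}
\begin{proof}
The upper bound follows from Lemma \ref{lAffine}, since $\tanh$ is bounded and Lipschitz. Let $t_j=\tanh w_j(X)$. Given $i$, choose $j,l$ so that the three indices are distinct. This is possible because $d\ge2$. Then
\[ (t_i^2-m_i^2)m_jm_l=t_i^2(m_jm_l-t_jt_l)+(t_it_j)(t_it_l)-(m_im_j)(m_im_l), \]
so the left side has $L^2$ norm at most $3\sqrt F$.

With probability at least $9/10$, all of $|w_0(X)|,|v_0(X)|,\dots,|w_d(X)|,|v_d(X)|$ are at most $C$. By Lemma \ref{lAffine}, with probability at least $6/10$ each of $w_i-v_i$, $w_i+v_i$, $v_j$ and $v_l$ has absolute value at $X$ at least $c$ times its norm. The derivative of $\tanh$ is bounded below on bounded intervals. Hence, with probability at least $1/2$,
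\[ |(t_i^2-m_i^2)m_jm_l|\ge c\|w_i-v_i\|\,\|w_i+v_i\|. \]
One of the last two norms is at least $\|v_i\|\ge1/K$. It follows that there are signs $\sigma_i$ with $\|w_i-\sigma_iv_i\|\le C\sqrt F$.

If all $\sigma_i$ agree, we are done. If $\sigma_i\ne\sigma_j$, both $t_it_j+m_im_j$ and $t_it_j-m_im_j$ have $L^2$ norm at most $C\sqrt F$. Since $E[m_i^2m_j^2]\ge c$ by Lemma \ref{lAffine}, we get $F\ge c$. This suffices because $\delta(\theta)\le C$.
\end{proof}

The following lemma covers all the regressions in Steps 1 and 2.

\begin{Lemma}\label{lConvex}
Let $0\le W\le1$, $|T|\le b$ with $b\ge1$, and $P(E[W|X]\ge c)\ge9/10$. Let $f^\circ\in\mathcal F_p$ satisfy $E|f^\circ(X)|\le C$, and suppose $E[T-W\psi_p(f^\circ(X))\,|\,X]$ has $L^2$ norm at most $\eta$. For $p=1$, let $e(f)=\|f-f^\circ\|$. For $p=2$, let $e(f)$ be the Frobenius norm of the second degree part of $f-f^\circ$. If $n\ge\log k$, the solution of \eqref{program} satisfies
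\[ E\min\{1,e(\hat f)^2\}\le C\left(b\sqrt{\frac{s^p\log k}{n}}+s^{p-1}\eta\right). \]
\end{Lemma}
\begin{proof}
Let $\hat L$ be the objective in \eqref{program} and $L$ its mean. Omitting the argument $X$,
\[ L(f)-L(f^\circ)=E\left[W\{\Psi_p(f)-\Psi_p(f^\circ)-\psi_p(f^\circ)(f-f^\circ)\}\right]-E\left[(T-W\psi_p(f^\circ))(f-f^\circ)\right]. \]
Functions in $\mathcal F_p$ have $L^2$ norm at most $Cs^{p-1}$, so the last term is at most $Cs^{p-1}\eta$ in absolute value.

The term in braces is nonnegative. Since $\psi_p'$ is continuous and positive, it is at least $c\min\{1,(f-f^\circ)^2\}$ where $|f^\circ|\le C$. By Lemma \ref{lAffine} or Assumption \ref{aFeatures}, with probability at least $7/10$ we have simultaneously $|f^\circ|\le C$, $E[W|X]\ge c$ and $|f-f^\circ|\ge c\,e(f)$. Therefore
\[ c\min\{1,e(\hat f)^2\}\le2\sup_{\mathcal F_p}|\hat L-L|+1/n+Cs^{p-1}\eta. \]

The map $t\mapsto W\Psi_p(t)-Tt$ is $2b$-Lipschitz and vanishes at $0$. The coefficients of each $f\in\mathcal F_p$ have $L_1$ norm at most $Cs^{p/2}$. By symmetrization and the contraction inequality \cite[Theorem 4.12]{LT},
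\[ E\sup_{\mathcal F_p}|\hat L-L|\le Cbs^{p/2}\,E\max_\phi\left|\frac1n\sum_{i=1}^n\varepsilon_i\phi(X_i)\right|, \]
where the $\varepsilon_i$ are independent fair signs, $X_i$ is the feature vector of unit $i$, and $\phi$ ranges over the monomials of degree at most $2$. There are at most $(k+1)^2$ of these, each with sub-exponential norm at most $C$. By Bernstein's inequality, the last expectation is at most $C\sqrt{\log k/n}$.
\end{proof}

\begin{Lemma}\label{lRefine}
There are $r_0>0$ and constants for Appendix \ref{appRefine} such that the following holds. If $n\ge C_2s\log k$ and $\|\theta_0-\sigma\theta^*\|\le r_0$ for a sign $\sigma$, then $\|\theta_J-\sigma\theta^*\|\le C\sqrt{s\log k/n}$ with probability at least $1-\zeta/5$.
\end{Lemma}
\begin{proof}
Since $\hat F$ is even, we may take $\sigma=1$. Let $u=\theta-\theta^*=(u_0,\dots,u_d)$. Let $h_\theta$ be the vector of products $\tanh w_i(X)\tanh w_j(X)$, $i<j$, and let $h_\theta'$ be its derivative in $\theta$. Then $\nabla F(\theta)\cdot u=2E[(h_\theta-h_{\theta^*})\cdot h_\theta'u]$. By Taylor's theorem,
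\[ \|h_\theta-h_{\theta^*}\|\le C\sum_j|u_j(X)|,\qquad\|h_\theta-h_{\theta^*}-h_\theta'u\|\le C\sum_ju_j(X)^2. \]
Lemmas \ref{lAffine} and \ref{lIdent} and the Cauchy--Schwarz inequality now give constants $r_0\le1/K$, $a>0$ and $L\ge2a$ such that, for $\|u\|\le r_0$,
\[ \nabla F(\theta)\cdot u\ge2F(\theta)-C\|u\|^3\ge a\|u\|^2,\qquad\|\nabla F(\theta)\|\le L\|u\|. \]
With $\lambda=a/L^2$, it follows that $\|u-\lambda\nabla F(\theta)\|\le\sqrt{1-a^2/L^2}\,\|u\|$.

Next, we bound the effect of $\Pi$ on a vector $y$. Let $I$ be the set of kept coordinates and $I^*$ the support of $\theta^*$, so that $|I^*|\le s_0$. Let $U=I\cup I^*$ and $r=|I^*\setminus I|$. If $r>0$, then $I\setminus I^*$ has at least $(C_1-1)s_0+r$ elements, and each kept coordinate is at least as large as each discarded one. Hence
\[ \|y_{I^*\setminus I}\|^2\le\frac{r}{(C_1-1)s_0+r}\|y_{I\setminus I^*}\|^2\le\frac{\|y_U-\theta^*\|^2}{C_1}. \]
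In all cases, then, $\|\Pi y-\theta^*\|\le(1+C_1^{-1/2})\|y_U-\theta^*\|$. Choose $C_1$ so that $q=(1+C_1^{-1/2})\sqrt{1-a^2/L^2}<1$. As $|U|\le Cs$, whenever $\|\theta_{t-1}-\theta^*\|\le r_0$ we have
\[ \|\theta_t-\theta^*\|\le q\|\theta_{t-1}-\theta^*\|+\nu_t,\qquad\nu_t=C\sqrt s\,\|\nabla\hat F_t(\theta_{t-1})-\nabla F(\theta_{t-1})\|_\infty. \]

For one unit, each coordinate of the gradient is bounded by $4d$ times the absolute value of a coordinate of $(1,X)$, and so it is sub-Gaussian. Batch $t$ is independent of $\theta_{t-1}$. Let $x_t=\min\{t,J-t\}$ and allow failure probability $\zeta e^{-x_t}/20$ at step $t$. These probabilities add up to less than $\zeta/5$. Outside the failure events, for $C_2$ large and all $t$,
\[ \nu_t\le C\sqrt{\frac{(1+x_t)s\log k}{q^{J-t}n}}, \]
where $C$ does not depend on $C_2$.

Since $x_t\le t$, we get $\nu_t\le C\sqrt{(1+t)q^t/C_2}\le(1-q)r_0$ for $C_2$ large. By induction, all iterates stay within $r_0$ of $\theta^*$. Since also $x_t\le J-t$,
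\[ \|\theta_J-\theta^*\|\le q^Jr_0+C\sqrt{\frac{s\log k}{n}}\sum_{i\ge0}\sqrt{(1+i)q^i}. \]
The series converges, and $q^J\le q^{J/2}\le C\sqrt{s\log k/n}$ by the definition of $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $n\ge C_0N\log k$. Since $\Delta\le2K$, this implies $n\ge C_0s\log k/(4K^2)$. We fix a small constant $\eta\le1/(2K)$ and then take $C_0$ large. Each step is analyzed conditionally on the previous ones and fails with probability at most $\zeta/5$.

\emph{Seeding.} We show that some seed is within $\eta$ of the corresponding $\pm v_i$. If $\Delta>0$, some $j$ has $\tau^*=|\tanh(\alpha_1-\alpha_j)|\ge\tanh(\Delta/2)\ge c\Delta$. Take $\tau=\lceil n\tau^*\rceil/n$ and $f^\circ=\sgn(\alpha_1-\alpha_j)v_0$. We have $E[W|X]\ge(1-|m_1|)/2$, which is at least $c$ with probability at least $9/10$. By \eqref{ties}, Lemma \ref{lConvex} applies with $b=1/\tau\le C/\Delta$ and bias at most $|\tau^*/\tau-1|\le C/(n\Delta)$. Hence
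\begin{equation}\label{seedA}
E\min\{1,\|\hat f-f^\circ\|^2\}\le C\sqrt{s\log k/(n\Delta^2)}.
\end{equation}
For the regression of degree 2, take $f^\circ=\bar v^2$. By \eqref{square} and Lemma \ref{lConvex},
\begin{equation}\label{seedB}
E\min\{1,\|\hat A-\gamma\gamma^T\|_F^2\}\le C\left(\sqrt{s^2\log k/n}+s\Delta^2\right).
\end{equation}
Also, $\|\hat\gamma-\gamma\|\,\|\hat\gamma+\gamma\|\le\sqrt2\,\|\hat\gamma\hat\gamma^T-\gamma\gamma^T\|_F\le2\sqrt2\,\|\hat A-\gamma\gamma^T\|_F$, and the grid of intercepts has points within $1/n$ of $\alpha_1$ and of $-\alpha_1$.

Let $c_1\le1$ be a small constant. If $s\Delta^2\le c_1$, then $N=s^2$ and \eqref{seedB} is at most $C(C_0^{-1/2}+c_1)$. Otherwise $N\ge c_1s/\Delta^2$ and \eqref{seedA} is at most $C(c_1C_0)^{-1/2}$. Choosing $c_1$ and then $C_0$, Markov's inequality gives the required seed.

\emph{Completion.} Let $\|w_i-\sigma v_i\|\le\eta$, $t=\tanh w_i(X)$ and $f^\circ=\sigma v_j$. By \eqref{pairs},
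\[ E[T-W\psi_1(f^\circ(X))\,|\,X]=t\,m_j(m_i-\sigma t), \]
which has $L^2$ norm at most $C\eta$. Since $\|w_i\|\ge1/(2K)$, Lemma \ref{lAffine} gives the condition on $W$. By Lemma \ref{lConvex} and Markov's inequality, the resulting candidate has $\delta^2\le C\eta$ for $C_0$ large.

\emph{Selection.} The terms of $\hat F$ are bounded, and there are at most $Cn$ candidates. By Hoeffding's inequality, all scores are within $\eta$ of their means. By Lemma \ref{lIdent}, the selected candidate has $\delta^2\le C\eta$. We fix $\eta$ so that this is at most $r_0^2$.

\emph{Refinement and sign.} Lemma \ref{lRefine} gives $\|\hat\theta-\sigma\theta^*\|\le C\sqrt{s\log k/n}$ for some sign $\sigma$. By Assumption \ref{aError}, $d^{-1}\sum_{j\ge1}E[m_j]=1-2\bar\epsilon\ge2/K$. For $C_0$ large, Lemma \ref{lAffine} and Hoeffding's inequality put $d^{-1}\sum_{j\ge1}\hat E[\tanh\hat v_j(X)]$ within $1/K$ of $\sigma(1-2\bar\epsilon)$. Thus Step 5 chooses the right sign. Finally,
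\[ R(\sgn\hat v_0)-R^*=E\left[|m_0|\,\I(\sgn\hat v_0(X)\ne\sgn v_0(X))\right]\le E|\hat v_0(X)-v_0(X)|\le C\|\hat v_0-v_0\|. \]

For exhaustive search, take as seeds for $v_0$ an $\eta$-net of the affine functions of norm at most $K$ that depend on at most $s$ features. Its size is at most $k^s(3K/\eta)^{s+1}$. The union bound in the selection step then requires only $n\ge Cs\log k$, and so do the other steps.
\end{proof}

\subsection{The Lower Bounds}

From now on, constants depend only on $d$, $\epsilon$ and the $a_j$.

\begin{Lemma}\label{lHard}
For $H$ large enough, $P_{S,\Delta}$ has the following properties.
\begin{enumerate}
\item[(a)] It follows \eqref{model} with $v_0(x)=\sqrt H\,e_1\cdot x$ and $v_j(x)=a_j(H+\rho\,e_2\cdot x)-\Delta\I(j=1)$.
\item[(b)] $R^*\le\epsilon$ and $P(Y_1=\dots=Y_d=Z)\ge1-\epsilon$. Assumptions \ref{aSparse}--\ref{aError} hold with a constant $K$.
\item[(c)] $\|E[B|Y=y]\|\le C\Delta$ for every $y$, and each $Y_j$ is a fair sign.
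\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $U=\sqrt H\,e_1\cdot X$ and $V=H+\rho\,e_2\cdot X$. The part of $X$ orthogonal to $e_1,e_2$ is independent of everything else. Write $t=t(\xi)$ and $g=g_{l,\sigma}$. Given the discrete variables, $U$ and $V$ are independent Gaussians with means $Z(H+\omega g)$ and $\sigma h_l+\rho^2t$, and variances $H$ and $\rho^2$. Expanding the squares,
\begin{align*}
e^{\sigma h_lt+\rho^2t^2/2}\,e^{-(v-\sigma h_l-\rho^2t)^2/(2\rho^2)}&=e^{tv}\,e^{-(v-\sigma h_l)^2/(2\rho^2)},\\
\sum_{\omega=\pm1}e^{\omega g}\,e^{-(u-zH-z\omega g)^2/(2H)}&=e^{zu-H/2}\sum_{\omega=\pm1}e^{-(u-\omega g)^2/(2H)}.
\end{align*}
Summing over $l$ and $\sigma$, the joint density of $(U,V,Z,\xi)$ is a function of $(u,v)$ times $\exp\{zu+t(\xi)v-\Delta\xi_1\}$. This is (a).

(b) Suppose first that $\Delta=0$. The symmetry $\xi\mapsto-\xi$ gives $P(\sigma=-1|l)=(p_l-1)/(2p_l)\le3/(2H)$. Given $l$ and $\sigma=1$, each $\xi\ne(1,\dots,1)$ has at most $e^{-2H}$ times the probability of $(1,\dots,1)$, and $ZU$ is Gaussian with mean and variance $H$. Hence
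\[ P(\xi\ne(1,\dots,1))\le\frac3{2H}+2^de^{-2H},\qquad R^*\le\frac3{2H}+e^{-H/2}. \]
For $\Delta\le1$, probabilities change by a factor of at most $e^2$. So both are at most $\epsilon$ for large $H$, and Assumption \ref{aError} follows. Assumption \ref{aSparse} follows from (a), and the tail condition holds because $B$ is bounded.

Given $B$, we have $X=x_0+G$ with $\|x_0\|\le C$. The conditional variance of $a+b\cdot X+X^TAX$ is
\[ \|b+2Ax_0\|^2+2\|A\|_F^2\ge c(\|b\|^2+\|A\|_F^2). \]
The Carbery--Wright inequality \cite{CW} states that a polynomial $f$ of degree at most two satisfies $P(|f(G)|<u\sqrt{E[f(G)^2]})\le C\sqrt u$, with a universal $C$. This gives the rest of Assumption \ref{aFeatures}.

(c) Let $\Delta=0$ and $t=t(y)$. The event $Y=y$ means that $Z=z$ and $\xi=zy$ for a sign $z$. Given this event, $(l,\sigma,z)$ has probability $(p_l+\sigma)e^{\sigma zh_lt}/\Sigma$, where $\Sigma=4\sum_lp_l\cosh(h_lt)$. Since $\omega$ has conditional mean $\tanh g_{l,\sigma}$, \eqref{balance} gives
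\[ \Sigma\,E[U|Y=y]=\sum_l(p_l+1)H\sum_{\sigma,z}z\,e^{\sigma zh_lt}=0. \]
Both sides of \eqref{weights} are even in $t$, and so
\begin{align*}
\Sigma\,E[V|Y=y]&=\sum_{l,\sigma,z}(p_l+\sigma)e^{\sigma zh_lt}(\sigma h_l+\rho^2zt)\\
&=4\sum_l\{h_l\cosh(h_lt)+\rho^2t\sinh(h_lt)\}=H\Sigma.
\end{align*}
Thus $E[B|Y=y]=0$. For general $\Delta$, the conditional probabilities given $Y=y$ are multiplied by factors in $[e^{-2\Delta},e^{2\Delta}]$. As $B$ is bounded, the first claim follows. The second holds because $Z$ is a fair sign independent of $\xi$.
\end{proof}

We now turn the matrix of Assumption \ref{aClique} into a sample. Converting bits into Gaussians is due to \cite{MW}. Multiplying each block by a matrix and restoring the noise is the dense Bernoulli rotation of \cite[Section 8]{BB}, where random matrices are also considered. Here we draw the rows of the matrix conditionally on the experts' labels. Its norm is then of order $\sqrt M+\Delta M$, and these two terms produce the two regimes of $N$.

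\begin{Lemma}\label{lReduce}
Let $M=\lfloor c_2\sqrt N/\log k\rfloor$ for a small constant $c_2$, and let $\kappa\le M$. There is a randomized polynomial time map from $\kappa M\times s^3$ binary matrices to $\kappa M$ pairs $(X,Y)$ with the following properties, up to $o(1)$ in total variation. Under the alternative, given $S$, the pairs are i.i.d.\ from $P_{S,\Delta}$. Under the null, they are i.i.d.\ with the same law of $Y$ and with $X$ independent of $Y$.
\end{Lemma}
\begin{proof}
Let $\varphi$ and $\varphi_\mu$ be the Gaussian densities on $\mathbb R^2$ with identity covariance and means $0$ and $(\mu,\mu)$. Under $\varphi_\mu$, the variable $\log(\varphi_\mu/\varphi)$ is Gaussian with mean $\mu^2$ and variance $2\mu^2$. So, for $\mu^2=c/\log k$ with $c$ small, the set $\{\varphi_\mu\le3\varphi/2\}$ has $\varphi_\mu$-probability at least $1-1/k$. Let $\nu$ be $\varphi_\mu$ conditioned on this set. For $k\ge4$ we have $\nu\le2\varphi$.

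Using rejection sampling, replace each $1$ by a draw from $\nu$ and each $0$ by a draw from $2\varphi-\nu$. A fair bit becomes exactly a draw from $\varphi$. At a cost of $s\kappa/k=o(1)$ in total variation, we may assume that the planted entries become draws from $\varphi_\mu$. Each block then gives two $M\times s^3$ matrices $W_1,W_2$ of independent standard Gaussians. Under the alternative, $\mu1_S$ is added to the planted row of both.

Treat the blocks independently, as follows. Draw $M$ label vectors $Y^{(1)},\dots,Y^{(M)}$ from the law of $Y$. For all $i,j\le M$, independently draw $((\Gamma_1)_{ij},(\Gamma_2)_{ij})$ from the law of $B$ given $Y=Y^{(i)}$. This does not require knowing $S$.

Given the labels, each $\Gamma_p$ has independent bounded entries, whose means are at most $C\Delta$ in absolute value by Lemma \ref{lHard}(c). An $M\times M$ matrix of independent, centered, bounded entries has operator norm at most $C\sqrt M$ with probability at least $1-2e^{-M}$ \cite[Theorem 4.4.5]{Vershynin}. Hence, with probability at least $1-4\kappa e^{-M}=1-o(1)$, in all blocks
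\[ \|\Gamma_p\|_{\rm op}\le C(\sqrt M+\Delta M)\le C\left(\sqrt{\frac{c_2s}{\log k}}+\frac{c_2\sqrt s}{\log k}\right)\le\mu\sqrt s,\qquad p=1,2. \]
If this fails, return anything. Otherwise, let $A_p=\Gamma_p/(\mu\sqrt s)$, draw fresh standard Gaussian matrices $G_p$, and form
\[ A_pW_p+(I-A_pA_p^T)^{1/2}G_p,\qquad p=1,2. \]
Unit $i$ has labels $Y^{(i)}$, and its features are the $i$-th rows of these two matrices, concatenated.

Given the labels and the $\Gamma_p$, the noise in these matrices consists of independent standard Gaussians. Under the null there is nothing else. Under the alternative with planted row $j$, the features of unit $i$ have mean $(\Gamma_1)_{ij}e_1+(\Gamma_2)_{ij}e_2$. For fixed $j$, the triples $((\Gamma_1)_{ij},(\Gamma_2)_{ij},Y^{(i)})$, $i\le M$, are i.i.d.\ copies of $(B_1,B_2,Y)$. The output can therefore be coupled to agree with the desired sample whenever the norm bound holds.
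\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Part (a) is Lemma \ref{lHard} with all $a_j=1$. For (b), suppose that such an algorithm exists. Take $M$ as in Lemma \ref{lReduce}, so that $n=o(M^2)$, and set
\[ r=\left\lfloor\min\{\sqrt M,M/\sqrt n\}\right\rfloor,\qquad\kappa=\lceil rn/M\rceil+\lceil\sqrt M\rceil. \]
Then $r\to\infty$ and $\sqrt M\le\kappa\le\sqrt n+\sqrt M+2=o(M)$. Since $s\le N\le s^2$, these parameters are covered by Assumption \ref{aClique}.

Apply Lemma \ref{lReduce} to the matrix, and run the algorithm on the first $r$ disjoint groups of $n$ units. On the last block, which was not used, compute for each resulting classifier $z$ the score of \cite{IS},
\[ \hat S(z)=\hat E\left[\frac1d\sum_{j=1}^d\I(z(X)\ne Y_j)\right]. \]
Reject the null if some score is at most $1/2-\epsilon/2$.

Up to $o(1)$, we may assume that the units have the laws in Lemma \ref{lReduce}. Under the null, every score has conditional mean $1/2$. Under the alternative, with probability at least $1-3^{-r}$ some $z$ has risk at most $1/2-2\epsilon$, and its score has conditional mean at most $R(z)+\bar\epsilon\le1/2-\epsilon$. By Hoeffding's inequality, both error probabilities are at most $3^{-r}+re^{-M\epsilon^2/2}+o(1)\to0$. This contradicts Assumption \ref{aClique}.
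\end{proof}

\begin{proof}[Proof of Theorem \ref{lowdegree}]
For one unit, the likelihood ratio of $P_{S,\Delta}$ with respect to the law under $\mathbb Q$ is
\[ L_S(x,y)=E\left[\exp\{(B_1e_1+B_2e_2)\cdot x-\|B\|^2/2\}\,\middle|\,Y=y\right]. \]
Let $|S\cap S'|=j$, and let $B,B'$ be conditionally i.i.d.\ given $Y$. A Gaussian integral gives
\[ \chi_j\equiv E_{\mathbb Q}[(L_S-1)(L_{S'}-1)]=E\exp\{(j/s)\,B\cdot B'\}-1. \]
By Lemma \ref{lHard}(c), $E[B\cdot B']=E\|E[B|Y]\|^2\le C\Delta^2$. Since $B$ is bounded,
\[ |\chi_j|\le C\left(\Delta^2j/s+j^2/s^2\right)\le Cj^2/N. \]

Let $L_{S,i}$ be $L_S$ evaluated at unit $i$, and expand $\prod_iL_{S,i}=\sum_I\prod_{i\in I}(L_{S,i}-1)$ over subsets $I$ of the units. Terms with different $I$ are orthogonal under $\mathbb Q$, and those with $|I|>D$ are orthogonal to $f$. Averaging over $S$ and using the Cauchy--Schwarz inequality,
\[ (E_{\mathbb P}f-E_{\mathbb Q}f)^2\le\mathrm{Var}_{\mathbb Q}f\cdot\sum_{j\ge1}P(|S\cap S'|=j)\sum_{t=1}^D\binom nt|\chi_j|^t, \]
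where $S$ and $S'$ are independent and uniform. We have $P(|S\cap S'|=j)\le\binom sj s^{-2j}\le s^{-j}$. Also, $t!\le D^t$ for $t\le D$, and $k\le s^4$. Hence, for $c$ small,
\[ \sum_{t=1}^D\binom nt|\chi_j|^t\le\sum_{t\ge0}\frac{(nD|\chi_j|)^t}{(t!)^2}\le\exp\left\{2\sqrt{nD|\chi_j|}\right\}\le k^{2j\sqrt{Cc}}\le s^{j/2}. \]
The result follows from $\sum_{j\ge1}s^{-j/2}=1/(\sqrt s-1)$.
\end{proof}

\end{document}
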